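# Negative borrowing of information in hierarchical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a hierarchical prior, the probabilities that two populations assign to the same set are positively correlated. We determine when this property survives conditioning on data. Consider two-level species sampling hierarchies with infinitely many positive weights and a root whose weights have full support. The posterior covariance is non-negative for all sets, data and numbers of populations if and only if the lower level is a Dirichlet process. For $d\ge2$ populations and a hierarchical Pitman–Yor prior with lower parameters $(\sigma,\theta)$, $\sigma>0$, and root parameters $(\sigma_0,\theta_0)$, it is non-negative at every single species, for all data, if and only if $\sigma\le1/2$ and $d\theta\le\sigma\theta_0$. If $\sigma,\theta>0$ and the number of populations is unrestricted, the posterior correlation can be arbitrarily close to $-1$. One sighting of a species in one population can then divide its predictive probability in another by an arbitrarily large factor.

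*Keywords:* Bayesian nonparametrics, Borrowing of information, Hierarchical processes, Pitman–Yor process, Posterior correlation, Total positivity.

*AMS Classification:* 60G57; 62F15; 60E15.

## 1 Introduction

Hierarchical processes are used so that observations from one population can inform predictions for the others. The prototype is the hierarchical Dirichlet process [16]. Camerlenghi, Lijoi, Orbanz and Prünster [5] developed a distribution theory for hierarchies of normalized random measures with independent increments (NRMIs) and of Pitman–Yor processes, and general species sampling hierarchies were treated in [4]. The first two theorems of [5] compute the prior correlation between the masses $\tilde p_1(A)$ and $\tilde p_2(A)$ that two populations give to a set $A$, and show that it is always positive. Franzolini et al. [8] explain the sign, for a much larger class of priors, by expressing the correlation through probabilities of ties. The wish to allow negative dependence has motivated priors of a different kind [1].

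Once data are available, it is the posterior correlation that governs the exchange of information, and much less is known about it. The closest work is that of Catalano, Lavenant and Mascari [7], who find the rate at which a kernel version of it vanishes for the hierarchical Dirichlet process. They also give a pair of random measures, not derived from a hierarchical model, whose correlation changes sign with $A$. We are not aware of earlier results on which hierarchical priors keep a non-negative correlation a posteriori.

The present paper answers this question, and thereby shows how far the positivity in [5] can be extended. Under the support assumptions of Section 2, it extends to all posteriors only when the lower level is a Dirichlet process. Unlike the sufficientness postulates of [2, 17], this characterization places no restriction on the statistics that a prediction may use. It only prescribes the direction in which the prediction moves. If attention is confined to single species, some Pitman–Yor hierarchies also qualify, and we identify them exactly.

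### 1.1 Posterior covariance and prediction

Given random probability measures $\tilde p_1,\dots,\tilde p_d$ on a Polish space, let the observations $X_{i,r}\sim\tilde p_i$ be independent. Write $\boldsymbol X$ for $d\ge2$ samples of sizes $N_1,\dots,N_d\ge1$, and set
$$\mathcal C_{i,l}(A)=\mathrm{Cov}\big(\tilde p_i(A),\tilde p_l(A)\mid\boldsymbol X\big).$$
This quantity has a direct predictive meaning. Whenever the denominator is positive,
$$\mathbb P[X_{1,N_1+1}\in A\mid\boldsymbol X,\ X_{2,N_2+1}\in A]-\mathbb P[X_{1,N_1+1}\in A\mid\boldsymbol X]=\frac{\mathcal C_{1,2}(A)}{\mathbb E[\tilde p_2(A)\mid\boldsymbol X]}.$$
Thus $\mathcal C_{1,2}(A)<0$ means that seeing $A$ in the second population makes $A$ less likely in the first.

The distinct values $X_1^*,\dots,X_k^*$ in $\boldsymbol X$ are called species. Let $n_{i,j}$ be the frequency of $X_j^*$ in sample $i$. These counts form a matrix $\boldsymbol n$ with rows $\boldsymbol n_i$, and the probability of the observed partition is the partially exchangeable partition probability function $\Pi(\boldsymbol n)$ of [5]. With $e_{i,j}$ denoting a unit matrix entry and $i\ne l$, in the models below $\mathcal C_{i,l}(\{X_j^*\})\ge0$ is equivalent to
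$$\Pi(\boldsymbol n+e_{i,j}+e_{l,j})\,\Pi(\boldsymbol n)\ \ge\ \Pi(\boldsymbol n+e_{i,j})\,\Pi(\boldsymbol n+e_{l,j}).\tag{1}$$
For single species, the question is therefore whether $\Pi$ is totally positive of order two within each column.

### 1.2 Outline

Section 2 states the assumptions and reduces the problem to the masses that the root gives to the observed species. Section 3 contains the characterization of the Dirichlet process. The threshold for Pitman–Yor hierarchies is in Section 4, and correlations close to $-1$ are constructed in Section 5. All proofs are in the appendix.

## 2 Hierarchical random probability measures

### 2.1 Assumptions

Let $P_0$ be non-atomic and set
$$\tilde p_i=\sum_{h\ge1}W_{i,h}\,\delta_{Y_{i,h}}\quad(i\ge0),\qquad Y_{0,h}\overset{\rm iid}\sim P_0,\qquad Y_{i,h}\mid\tilde p_0\overset{\rm iid}\sim\tilde p_0\quad(i\ge1).\tag{2}$$
The root weights are independent of the $Y_{0,h}$. The weight sequences with $i\ge1$ are i.i.d. and independent of $\tilde p_0$ and of all locations. Throughout, every sequence consists almost surely of infinitely many positive weights with sum one. The exchangeable partition probability function (EPPF) $\Phi$ of the lower level is then strictly positive. All the priors studied in [5] are of this form.

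Let $\Delta_k=\{w\in[0,1]^k:\sum_jw_j\le1\}$, and let $\Delta_k^1$ be the face on which $\sum_jw_j=1$. Define a finite symmetric measure on $\Delta_k$ by
$$\mu_k(B)=\mathbb E\sum_{h_1,\dots,h_k\ \rm distinct}W_{0,h_1}\cdots W_{0,h_k}\,\mathbb 1_B(W_{0,h_1},\dots,W_{0,h_k}).$$
We call the root *full* if the support of $\mu_k$ contains $\Delta^1_k$ for every $k$.

An NRMI whose Lévy density is positive near zero is full. Indeed, with positive probability it has $k$ jumps in nearly any prescribed proportions, while the other jumps have an arbitrarily small sum. The Pitman–Yor root $\mathrm{PY}(\sigma_0,\theta_0;P_0)$, with $\sigma_0\in[0,1)$ and $\theta_0>-\sigma_0$, is also full, since
$$\mu_k(\mathrm dw)\propto\Big(1-\sum_jw_j\Big)^{\theta_0+k\sigma_0-1}\prod_jw_j^{-\sigma_0}\,\mathrm dw.\tag{3}$$
Formula (3) follows because the moments $\int\prod_jw_j^{\ell_j-1}\mathrm d\mu_k$ are the values of the root EPPF.

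### 2.2 Posterior law of the root masses

We use the language of the Chinese restaurant franchise [5, 16]. A *seating* of a row of counts $\boldsymbol m=(m_1,\dots,m_k)$ partitions the $m_j$ customers of each species $j$ into some number $\ell_j$ of tables. Given $w_j=\tilde p_0(\{X^*_j\})$, the likelihood of the row is
$$L_{\boldsymbol m}(w)=\sum_{\rm seatings}\Phi(\text{table sizes})\prod_jw_j^{\ell_j}=R_{\boldsymbol m}(w)\prod_{j:\,m_j\ge1}w_j.$$
The polynomial $R_{\boldsymbol m}$ has non-negative coefficients and a positive constant term. If species $j$ occurs in $d_j$ samples, the posterior law of $w$ is proportional to
$$\prod_{i=1}^dR_{\boldsymbol n_i}(w)\prod_{j=1}^kw_j^{d_j-1}\,\mu_k(\mathrm dw),\tag{4}$$
and the total mass of (4) is $\Pi(\boldsymbol n)$. Integrating term by term gives Theorems 3–4 of [5].

Identify a set $A$ of observed species with its set of indices. The populations are independent given the root and the data, so
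$$\mathcal C_{1,2}(A)=\mathrm{Cov}\big(F_{\boldsymbol n_1,A}(w),F_{\boldsymbol n_2,A}(w)\mid\boldsymbol X\big),\qquad F_{\boldsymbol m,A}=\sum_{j\in A}\frac{L_{\boldsymbol m+e_j}}{L_{\boldsymbol m}}.\tag{5}$$
Each $F_{\boldsymbol m,A}$ is smooth on all of $\Delta_k$.

## 3 A characterization of the Dirichlet process

The first result assumes no parametric form at either level.

**Theorem 1.** *In model (2) with a full root, the following are equivalent.*

(i) *$\mathcal C_{1,2}(A)\ge0$ for every $d\ge2$, every data set and every measurable $A$.*

(ii) *The same holds for every $A$ consisting of one or two observed species.*

(iii) *Given $\tilde p_0$, the $\tilde p_i$ are Dirichlet processes with base measure $c\,\tilde p_0$, for a constant $c>0$.*

*If the inequality is assumed only for single observed species, the lower level must be $\mathrm{PY}(\sigma,\theta;\tilde p_0)$ for some $\sigma\in[0,1)$ and $\theta>-\sigma$.*

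Hence, below a full root, every non-Dirichlet lower level admits data for which information is borrowed negatively. No choice of the full root prevents this.

## 4 Single species in Pitman–Yor hierarchies

It is natural to ask at least that seeing a species in one population never makes that same species less likely in another. Theorem 1 leaves only Pitman–Yor lower levels as candidates. Consider then
$$\tilde p_i\mid\tilde p_0\overset{\rm iid}\sim\mathrm{PY}(\sigma,\theta;\tilde p_0),\qquad\tilde p_0\sim\mathrm{PY}(\sigma_0,\theta_0;P_0),\tag{6}$$
with $\sigma\in(0,1)$, $\theta>-\sigma$, $\sigma_0\in[0,1)$ and $\theta_0>-\sigma_0$.

**Theorem 2.** *Assume (6) and fix $d\ge2$. One has $\mathcal C_{1,2}(\{x\})\ge0$ for every data set with $d$ samples and every observed species $x$ if and only if*
$$\sigma\le\tfrac12\qquad\text{and}\qquad d\,\theta\le\sigma\,\theta_0.$$

The root discount plays no role. The number of populations does, although it is absent from the prior correlation. For instance, with $\sigma=1/2$, $\theta=1$ and $\theta_0=10$, the property holds for up to five populations and fails for six. For $d=1$, the boundary $\theta=\sigma\theta_0$ is Pitman's coagulation relation [11], under which $\tilde p_1$ is itself a Pitman–Yor process.

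Theorems 1 and 2 together give a complete list.

**Corollary 1.** *In model (2), let the root be Pitman–Yor with $\theta_0\ge0$. Posterior covariances at single species are non-negative for all $d$ and all data if and only if the lower level is Dirichlet, or is Pitman–Yor with $0<\sigma\le1/2$ and $-\sigma<\theta\le0$.*

**Example 1.** The hierarchical stable NRMI of [5, Example 2] has $\theta=\theta_0=0$. It borrows non-negatively at every single species exactly when $\sigma\le1/2$. Even then, Theorem 1 provides data and a pair of species with negative posterior covariance.

When $\sigma>1/2$, the failure needs no finely tuned data. It occurs for any word that appears twice in one document and nowhere else in a corpus with a large enough vocabulary.

**Theorem 3.** *Assume (6) with $\sigma>1/2$. There is a constant $K=K(\sigma,\theta,\sigma_0,\theta_0)$ with the following property. If $k\ge K(N_1+d)$, and $x$ occurs exactly twice in the first sample and in no other sample, then*
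$$\sum_{i=2}^d(\theta+N_i)\,\mathcal C_{1,i}(\{x\})<0.$$

The reason is that a sighting elsewhere raises the root mass of $x$. The two customers eating $x$ are then more likely to sit at separate tables, and each table is discounted by $\sigma$. For $\sigma>1/2$ this loss exceeds the direct gain from the larger root mass.

**Example 2.** Take $(\sigma,\theta,\sigma_0,\theta_0)=(0.9,\,0.1,\,0.5,\,19)$, for which the prior correlation in [5, Theorem 2] is $0.22$. Here
$$L_{(2)}(w)=\frac{w(0.1+w)}{1.1},\qquad L_{(3)}(w)=\frac{w(0.11+0.3w+1.9w^2)}{2.31},$$
and the first three moments of $\mu_1$ are $1/40$, $1/560$ and $1/4928$. It follows that
$$\mathbb P[X_{1,3}=x\mid X_{1,1}=X_{1,2}=x]\approx0.461,\qquad\mathbb P[X_{1,3}=x\mid X_{1,1}=X_{1,2}=X_{2,1}=x]\approx0.408.$$

## 5 Extreme negative correlation

One might hope that negative posterior correlations are always small. For the hierarchical Pitman–Yor processes of [5], which have $\sigma,\theta>0$, the trivial bound $-1$ is the best possible.

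**Theorem 4.** *In model (2), let the root be full and the lower level be $\mathrm{PY}(\sigma,\theta;\tilde p_0)$ with $\sigma\in(0,1)$ and $\theta>0$. For every $\varepsilon>0$ there are a number $d$, a data set with $d$ samples and an observed species $x$ such that*
$$\mathrm{corr}\big(\tilde p_1(\{x\}),\tilde p_2(\{x\})\mid\boldsymbol X\big)<-1+\varepsilon$$
*and*
$$\mathbb P[X_{1,N_1+1}=x\mid\boldsymbol X,\ X_{2,N_2+1}=x]<\varepsilon\;\mathbb P[X_{1,N_1+1}=x\mid\boldsymbol X].$$

The prior is fixed here, and only the data depend on $\varepsilon$. The result applies however small $\sigma>0$ is, and however close to one the prior correlation is.

**Remark 1.** The counterexamples in Theorems 1, 2 and 4 are worst-case constructions. Their partitions have positive probability under the model, but we do not claim that they are typical. Those in Theorems 1 and 4 use many populations, and we give no bound on their number.

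## A Proofs

Constants $c,C>0$ may change from line to line, and $(a)_n$ is the ascending factorial. For a vector with non-negative entries, $|\cdot|$ is their sum.

### A.1 Two lemmas

The first lemma turns a condition on gradients into a data set. It replaces a Laplace expansion by an average over data sets, so that no smoothness of $\mu_k$ is needed.

**Lemma 1.** *Let the root be full. Fix rows $\boldsymbol n_1,\boldsymbol n_2$ of length $k$ and a set $A\subset\{1,\dots,k\}$, and write $F=F_{\boldsymbol n_1,A}$ and $G=F_{\boldsymbol n_2,A}$. Let $V=0$, or $V=\log(R_{\boldsymbol m}/R_{\boldsymbol m}(0))$ for a third row $\boldsymbol m$. Suppose that, for $\eta$ near $\eta^*\in(2,\infty)^k$, the function*
$$V(w)+\sum_j\eta_j\log w_j$$
*has a unique maximizer $w(\eta)$ over $\Delta_k$, which lies in $\Delta_k^1$ and is $C^1$ in $\eta$. Put $w^*=w(\eta^*)$ and $\Sigma_{ij}=w_j^*\,\partial w_i/\partial\eta_j(\eta^*)$. If*
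$$\nabla F(w^*)^{\top}\,\Sigma\,\nabla G(w^*)<0,$$
*then $\mathcal C_{1,2}(A)<0$ for some data set with first rows $\boldsymbol n_1,\boldsymbol n_2$.*

*Proof.* Fix a small $\delta>0$, and let $Q=\eta^*+[0,\delta]^k$ and $B_M=MQ\cap\mathbb Z^k$. To the first two rows add $M$ copies of $\boldsymbol m$, if there is a third row, and suitably many samples of size one. By (4), for each $z\in B_M$ this produces the posterior
$$\mathbb P_z(\mathrm dw)\propto e^{MV(w)}\prod_jw_j^{z_j}\;R_{\boldsymbol n_1}(w)R_{\boldsymbol n_2}(w)\,\mu_k(\mathrm dw).$$
The function $e^{V(w)}\prod_jw_j^{\eta_j}$ is jointly continuous in $(w,\eta)$. By compactness, balls of a fixed radius centred on $\Delta_k^1$ have $\mu_k$-mass bounded below. Hence, for each $\epsilon>0$, the probability $\mathbb P_z[\|w-w(z/M)\|>\epsilon]$ is exponentially small in $M$, uniformly for $z/M$ in a neighbourhood of $Q$.

Now use the exact identity
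$$\frac{\mathrm{Cov}_z(w_i,w_j)}{\mathbb E_zw_j}=\mathbb E_{z+e_j}w_i-\mathbb E_zw_i.$$
Write $\mathrm{Av}$ for the average over $z\in B_M$. The right side telescopes along lines in direction $e_j$, so
$$\mathrm{Av}\ \frac{M\,\mathrm{Cov}_z(w_i,w_j)}{\mathbb E_zw_j}\ \longrightarrow\ \delta^{-k}\int_Q\frac{\partial w_i}{\partial\eta_j}\,\mathrm d\eta\qquad(M\to\infty).$$
Taking $i=j$ gives $\limsup_M\mathrm{Av}\,M\,\mathrm{Var}_z(w_j)\le C$, with $C$ independent of $\delta$. Moreover $|\mathbb E_zw_j-w_j^*|\le C\delta$ for large $M$, and $w_j^*>0$. Therefore $\mathrm{Av}\,M\,\mathrm{Cov}_z(w_i,w_j)$ approaches $\Sigma_{ij}$ when $M\to\infty$ and then $\delta\to0$.

With $w,w'$ independent under $\mathbb P_z$, one has
$$\mathrm{Cov}_z(F,G)=\tfrac12\,\mathbb E\big[(F(w)-F(w'))(G(w)-G(w'))\big].$$
Outside an event of exponentially small probability, both points lie within $C\delta$ of $w^*$. There $F(w)-F(w')=\nabla F(w^*)^\top(w-w')+O(\delta\|w-w'\|)$, and likewise for $G$. Thus
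$$\big|\mathrm{Cov}_z(F,G)-\nabla F(w^*)^\top\mathrm{Cov}_z(w)\,\nabla G(w^*)\big|\le C\delta\sum_j\mathrm{Var}_z(w_j)+O(e^{-c_\delta M}).$$
It follows that $\mathrm{Av}\,M\,\mathrm{Cov}_z(F,G)<0$ for small $\delta$ and large $M$. Some $z$ then gives a negative covariance in (5). □

The second lemma concerns a Pitman–Yor lower level with $\sigma\in(0,1)$. Put
$$\kappa=\theta/\sigma>-1,\qquad\pi(n)=\frac{\sigma(1-\sigma)_{n-1}}{n!}\quad(n\ge1).$$
The probability mass function $\pi$ has generating function $1-(1-z)^\sigma$ and satisfies $\pi(n)\sim cn^{-1-\sigma}$. Write $\pi^{*\ell}$ for its convolution powers. Summing the Pitman–Yor EPPF over seatings gives, with $N=|\boldsymbol m|$,
$$L_{\boldsymbol m}(w)=\frac{\prod_jm_j!}{\sigma(\theta+1)_{N-1}}\sum_{\boldsymbol\ell}(\kappa+1)_{|\boldsymbol\ell|-1}\prod_j\pi^{*\ell_j}(m_j)\,\frac{w_j^{\ell_j}}{\ell_j!}.\tag{7}$$
Given $w$ and the seating, the next customer is of species $j$ with probability
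$$\frac{m_j-\sigma\ell_j+\sigma(\kappa+|\boldsymbol\ell|)\,w_j}{\theta+N}.\tag{8}$$

**Lemma 2.** *Let $\boldsymbol m$ equal $n$ on a non-empty set $S$, one on $r$ other species, and zero elsewhere. Put $s=\kappa+r+\#S$, $w_S=\sum_{j\in S}w_j$ and $\bar R_n=R_{\boldsymbol m}/R_{\boldsymbol m}(0)$. Then*
$$\bar R_n(w)=\sum_{\boldsymbol t\in\mathbb N_0^S}(s)_{|\boldsymbol t|}\prod_{j\in S}b_n(t_j+1)\,\frac{w_j^{t_j}}{t_j!},\tag{9}$$
*where $0\le b_n(\ell)\le C\ell^2$ and $b_n(\ell)\to1$ as $n\to\infty$. Consequently*
$$1\le\bar R_n(w)\le C(1-w_S)^{-s-2\#S}$$
*uniformly in $n$. Moreover, for each $\delta>0$, $\bar R_n\to(1-w_S)^{-s}$ with all derivatives, uniformly on $\{w_S\le1-\delta\}$.*

The term indexed by $\boldsymbol t$ corresponds to $\ell_j=t_j+1$ for $j\in S$, so that $\kappa+|\boldsymbol\ell|=s+|\boldsymbol t|$.

*Proof.* Formula (9) is (7) with $b_n(\ell)=\pi^{*\ell}(n)/(\ell\pi(n))$. If $\ell$ summands add up to $n$, one of them is at least $n/\ell$. Hence
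$$\pi^{*\ell}(n)\le\ell\max_{a\ge n/\ell}\pi(a)\le C\ell^{2+\sigma}\pi(n).$$
By symmetry of the summands,
$$b_n(\ell)=\sum_{a=1}^n\frac{a\,\pi(a)}{n\,\pi(n)}\,\pi^{*(\ell-1)}(n-a).$$
For fixed $\ell$, the terms with $a\le n/2$ contribute $O(n^{-\sigma})$ by the preceding bound. The sum of the others tends to one by dominated convergence. The remaining claims follow from the multinomial theorem and dominated convergence in (9). □

### A.2 Proof of Theorem 1

Under (iii),
$$\mathbb E[\tilde p_i(A)\mid\tilde p_0,\boldsymbol X]=\frac{c\,\tilde p_0(A)+\sum_r\mathbb 1_A(X_{i,r})}{c+N_i}.$$
So $\mathcal C_{1,2}(A)$ is a positive multiple of $\mathrm{Var}(\tilde p_0(A)\mid\boldsymbol X)$, and (i) holds. Clearly (i) implies (ii). The remaining implication takes three steps, of which the first two use only single species.

*Step 1: the probability of joining a table depends only on its size and on the number of customers.* Apply Lemma 1 with $V=0$. Then $w(\eta)=\eta/|\eta|$, and $\Sigma$ is a positive multiple of $\mathrm{diag}(w^*)-w^*w^{*\top}$. For any two rows and $A=\{1\}$, non-negativity of all posterior covariances therefore forces
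$$\sum_jw_j\,\partial_jF\,\partial_jG\ \ge\ \Big(\sum_jw_j\,\partial_jF\Big)\Big(\sum_jw_j\,\partial_jG\Big)\tag{10}$$
in the relative interior of $\Delta_k^1$. By continuity, (10) holds on all of $\Delta_k^1$.

Fix positive integers $a$ and $\boldsymbol b=(b_1,\dots,b_r)$, and take $k=2r+2$ and
$$\boldsymbol n_1=(a,\boldsymbol b,\boldsymbol 0,0),\qquad\boldsymbol n_2=(a,\boldsymbol 0,\boldsymbol b,0),\qquad w=(0,v,v,1-2|v|).$$
The only variable on which both $F$ and $G$ depend is $w_1$, which is zero. So the left side of (10) vanishes. The right side is $(v\cdot\nabla f(v))^2$, where
$$f(v)=\frac{R_{(a+1,\boldsymbol b)}(0,v)}{R_{(a,\boldsymbol b)}(0,v)}.$$
Thus $f$ is constant along rays, and $f(v)=f(0)$ for $|v|\le1/2$. The two polynomials are therefore proportional. Comparing their constant terms and their coefficients of $\prod_jv_j^{b_j-1}$ gives
$$\frac{\Phi(a+1,b_1,\dots,b_r)}{\Phi(a,b_1,\dots,b_r)}=\frac{\Phi(a+1,1,\dots,1)}{\Phi(a,1,\dots,1)}=:\varphi(a,N),\qquad N=a+|\boldsymbol b|>a,$$
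with $|\boldsymbol b|$ ones on the right.

*Step 2: the lower level is Pitman–Yor.* This is a sufficientness argument in the manner of [10, 17], which we include for completeness. Add customers to two tables of sizes $a$ and $1$, in either order. This gives
$$\varphi(a,N)\,\varphi(1,N+1)=\varphi(1,N)\,\varphi(a,N+1).$$
Hence $\varphi(a,N)=g(a)/h_N$ for $a<N$, with $g(1)=1$ and $h_N=1/\varphi(1,N)>0$.

For table sizes $\boldsymbol q=(q_1,\dots,q_\ell)$ with $\ell\ge2$ and sum $N$, let $\nu(\boldsymbol q)=1-\sum_tg(q_t)/h_N$ be the probability of a new table. Opening a table and joining table $t$, in either order, gives $h_N\nu(\boldsymbol q)=h_{N+1}\nu(\boldsymbol q+e_t)$. That is,
$$g(a+1)-g(a)=h_{N+1}-h_N\qquad(1\le a<N).$$
So $g(a)=1+\beta(a-1)$ and $h_N=\alpha+\beta N$ for constants $\alpha,\beta$. Since $h_N\nu(\boldsymbol q)=\alpha+(\beta-1)\ell$ is positive for every $\ell\ge2$, we have $\beta\ge1$. With $\sigma=1-1/\beta\in[0,1)$ and $\theta=\alpha/\beta$, this yields $\varphi(a,N)=(a-\sigma)/(\theta+N)$.

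In particular, $\Phi(N,1)=\Phi(1,1)(1-\sigma)_{N-1}/(\theta+2)_{N-1}$. A second table is eventually opened, so $\sum_{N\ge1}\Phi(N,1)=1$. Convergence of this series forces $\theta>-\sigma$, and its sum determines $\Phi(1,1)$. These relations determine $\Phi$, and the $\mathrm{PY}(\sigma,\theta)$ EPPF satisfies all of them. An EPPF determines the law of the ranked weights [12], so the last assertion of the theorem follows.

*Step 3: $\sigma>0$ contradicts (ii).* Take $k=4$ and $A=\{1,3\}$, and let
$$\boldsymbol n_1=(0,0,n,n),\qquad\boldsymbol n_2=(n,n,0,0),\qquad\boldsymbol m=(0,n,n,0).$$
Lemma 2 applies to each row with $s=\kappa+2$. Given $w$, the mean of $\ell_j$ is $w_j\partial_j\log L$. By (8), as $n\to\infty$,
$$(\theta+2n)F_{\boldsymbol n_1,A}-n\to\frac{\sigma s\,w_1}{1-w_3-w_4}-\sigma,\qquad(\theta+2n)F_{\boldsymbol n_2,A}-n\to\frac{\sigma s\,w_3}{1-w_1-w_2}-\sigma.\tag{11}$$
Similarly $V_n=\log(R_{\boldsymbol m}/R_{\boldsymbol m}(0))$ tends to $V_\infty=-s\log(1-w_2-w_3)$. All these limits hold with derivatives, uniformly on a small closed ball $U\subset\Delta^1_4$ around the barycentre.

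Take $\eta^*=(\lambda,\lambda,\lambda,\lambda)$ and $\|\eta-\eta^*\|\le1$. For finite $n$, the function $V_n+\sum_j\eta_j\log w_j$ increases in each coordinate, so its maximizers lie on $\Delta_4^1$. On that face, Lemma 2 gives $0\le V_n\le C-C\sum_j\log w_j$ for all $n\le\infty$. Fix $\lambda>\max(s,2)$ so large that, for all such $n$ and $\eta$, the maximizers on the face are interior to $U$ and the Hessian is negative definite on $U$.

The maximizer is then unique, and it is $C^1$ in $\eta$ by the implicit function theorem. Differentiating the stationarity condition shows that the matrix $\Sigma_n$ of Lemma 1 is the inverse of minus the Hessian on the tangent space of $\Delta_4^1$, extended by zero in the normal direction. Hence $w_n^*\to w_\infty^*$ and $\Sigma_n\to\Sigma_\infty$. Also, $\nabla F^\top\Sigma_\infty\nabla G$ depends only on the restrictions of $F$ and $G$ to the face.

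On the face, the limits in (11) are functions with positive derivative of $\log(w_1/w_2)$ and of $\log(w_3/w_4)$, respectively. For $n=\infty$ we maximize $\sum_j\eta_j\log w_j-s\log(w_1+w_4)$, which gives
$$\frac{w_1(\eta)}{w_2(\eta)}=\frac{\eta_1}{\eta_2}\Big(1-\frac{s}{\eta_1+\eta_4}\Big).$$
Therefore, at $\eta^*$,
$$\Big(\nabla\log\frac{w_1}{w_2}\Big)^{\!\top}\Sigma_\infty\,\nabla\log\frac{w_3}{w_4}=\Big(\frac\partial{\partial\eta_3}-\frac\partial{\partial\eta_4}\Big)\log\frac{w_1(\eta)}{w_2(\eta)}=-\frac{s}{2\lambda(2\lambda-s)}<0.$$
For large finite $n$, Lemma 1 yields data with $\mathcal C_{1,2}(A)<0$. So (ii) forces $\sigma=0$, which is (iii). □

### A.3 Proof of Theorem 2

*An integral representation.* Define the discrete stable probabilities [15] by
$$\sum_{n\ge0}f_n(y)z^n=e^{-y(1-z)^\sigma},\qquad\text{so that}\qquad f_n(y)=e^{-y}\sum_\ell\pi^{*\ell}(n)\frac{y^\ell}{\ell!}.$$
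Writing $(\kappa+1)_{|\boldsymbol\ell|-1}$ in (7) as a gamma integral gives, with $w_0=1-|w|$,
$$L_{\boldsymbol m}(w)\propto\int_0^\infty g^{\kappa-1}e^{-gw_0}\prod_jf_{m_j}(gw_j)\,\mathrm dg.$$
Gamma variables of this kind are used in [3], and related table-free representations appear in [6]. Insert this formula and (3) in (4), and substitute $h_j=w_j/w_0$ and $x_i=g_iw_0$. With $H=1+\sum_jh_j=1/w_0$, one has $\mathrm dw=H^{-k-1}\mathrm dh$. For fixed $k$, and up to positive factors that each depend on a single row, $\Pi(\boldsymbol n)$ then equals
$$J(\boldsymbol n)=\int H^{\gamma}\,\prod_ix_i^\kappa e^{-x_i}\,\prod_jh_j^{-\sigma_0}\,\prod_{i,j}f_{n_{i,j}}(x_ih_j)\;\prod_i\frac{\mathrm dx_i}{x_i}\prod_j\frac{\mathrm dh_j}{h_j},\qquad\gamma=d\kappa-\theta_0.\tag{12}$$
Such factors cancel in (1), so we may replace $\Pi$ by $J$. Note that $d\theta\le\sigma\theta_0$ means $\gamma\le0$.

Let $Z$ be positive stable, with $\mathbb Ee^{-uZ}=e^{-u^\sigma}$. Comparing generating functions shows that
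$$f_n(y)=\mathbb E\big[e^{-y^{1/\sigma}Z}(y^{1/\sigma}Z)^n\big]/n!.\tag{13}$$

*Sufficiency.* Let $\sigma\le1/2$ and $\gamma\le0$. Simon [14] proved that $\log Z$ has a log-concave density if and only if $\sigma\le1/2$. The function $v\mapsto\exp(nv-e^v)$ is log-concave, and convolution preserves log-concavity [13]. By (13), $t\mapsto f_n(e^t)$ is log-concave.

The generating function $\mathcal G=e^{-y(1-z)^\sigma}$ satisfies $(1-z)\partial_z\mathcal G=-\sigma y\,\partial_y\mathcal G$. Hence
$$(n+1)\frac{f_{n+1}(y)}{f_n(y)}=n-\sigma\,\frac{yf_n'(y)}{f_n(y)},$$
and $r_n(t)=f_{n+1}(e^t)/f_n(e^t)$ is non-decreasing.

By symmetry it suffices to treat species 1. Put $h_0=1$ and $n_{i,0}=0$, so that $e^{-x_i}=f_0(x_ih_0)$. Use the coordinates
$$t_i=\log(x_ih_1)\quad(1\le i\le d),\qquad u_j=\log(h_1/h_j)\quad(j=0,2,\dots,k).$$
The Jacobian with respect to the logarithms of the old variables is constant. The logarithm of the integrand in (12) is a linear function plus
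$$\sum_i\log f_{n_{i,1}}(e^{t_i})+\sum_i\sum_{j\ne1}\log f_{n_{i,j}}(e^{t_i-u_j})+\gamma\log\Big(1+\sum_{j\ne1}e^{-u_j}\Big).$$
All its mixed second derivatives are non-negative. For the middle sum this follows from log-concavity, and for the last term from $\gamma\le0$.

Under a positive density with this property, non-decreasing functions have non-negative covariance. This is the continuous FKG inequality [9]. Applying it to $r_{n_{1,1}}(t_1)$ and $r_{n_{2,1}}(t_2)$ gives (1).

*Necessity.* The case $\sigma>1/2$ is covered by Theorem 3, whose proof is independent of this one. Now let $\gamma>0$. We first find the polynomial order of $J$ for large counts, and then show that this order is incompatible with (1).

The Mittag-Leffler density $g_\sigma$ of $Z^{-\sigma}$ is continuous and positive on $[0,\infty)$ and decays faster than any power; see [12, 18]. Let $\Theta_n=(n/\Gamma_n)^\sigma$, where $\Gamma_n$ is a standard gamma variable with shape $n\ge1$. A change of variable in (13) gives
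$$n^{1+\sigma}f_n(y)=\sigma y\;\mathbb E\big[\Theta_n\,g_\sigma(\Theta_ny/n^\sigma)\big].$$
For $P\ge1$, the moments $\mathbb E\Theta_n$ and $\mathbb E\Theta_n^{1-P}$ are bounded in $n$, and $\mathbb P[1/2\le\Theta_n\le2]$ is bounded below. Therefore
$$c\,y\,\mathbb 1\{y\le n^\sigma\}\ \le\ n^{1+\sigma}f_n(y)\ \le\ C_P\,y\min\{1,(y/n^\sigma)^{-P}\}.\tag{14}$$

Set $\tilde J=J\prod_{i,j}n_{i,j}^{1+\sigma}$ and $D=d-\sigma_0>1$. Take $n_{i,j}=\lceil t^{c_{i,j}/\sigma}\rceil$ with fixed exponents $c_{i,j}\ge0$. We claim that
$$\lim_{t\to\infty}\frac{\log\tilde J}{\log t}=\mathcal V:=\max_{\mathcal K}\Lambda,\tag{15}$$
where
$$\Lambda(\xi,u)=(\kappa+k)\sum_i\xi_i+D\sum_ju_j+\gamma\max(0,u_1,\dots,u_k),$$
$$\mathcal K=\{(\xi,u)\in\mathbb R^{d+k}:\ \xi_i\le0,\ \xi_i+u_j\le c_{i,j}\ \text{for all }i,j\}.$$

To prove the claim, substitute $x_i=t^{\xi_i}$ and $h_j=t^{u_j}$ in (12), and put $v=\sum_i\xi_i^++\sum_{i,j}(\xi_i+u_j-c_{i,j})^+$. By (14),
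$$c\int_{\mathcal K}t^\Lambda\ \le\ \frac{\tilde J}{(\log t)^{d+k}}\ \le\ C\int_{\mathbb R^{d+k}}t^{\Lambda-Pv}.$$
Observe that
$$d(\kappa+k)-kD-\gamma=\theta_0+k\sigma_0>0.\tag{16}$$
On $\mathcal K$, let $\bar\xi=\max_i\xi_i\le0$ and $\bar u=\max_{i,j}c_{i,j}-\bar\xi$. Then $\bar u\ge\max(0,u_1,\dots,u_k)$, so
$$\Lambda\le C+(\theta_0+k\sigma_0)\bar\xi-(\kappa+k)\sum_i(\bar\xi-\xi_i)-D\sum_j(\bar u-u_j)\le C-c\,\|(\xi,u)\|.$$
Thus the maximum in (15) is attained.

Choose $P=d(\kappa+k)+1$. For every $(\xi,u)$, the point $(\xi-v\boldsymbol 1,u)$ lies in $\mathcal K$, and
$$\Lambda(\xi,u)-Pv=\Lambda(\xi-v\boldsymbol 1,u)-v.$$
This is at most $\mathcal V$ and decreases at least linearly at infinity. The upper integral is therefore $O(t^{\mathcal V})$. Since $\mathcal K$ is convex with non-empty interior, the lower integral is at least $t^{\mathcal V-o(1)}$. This proves (15).

We now choose the exponents. Because $D>1$, we can fix $k$ so large that $m=\lceil(\kappa+k)/D\rceil-1$ satisfies $1\le m\le k-2$. Then $\lambda=\kappa+k-Dm$ lies in $(0,D]$. Fix $\delta\in(0,1)$ with $\gamma\delta\le\lambda$. For $\alpha\in\{0,1\}$ and $\beta\in\{1,2\}$, take $c_{i,j}$ as follows.

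| | species 1 | next $m$ species | last $k-m-1$ species |
|---|---|---|---|
| row 1 | $\alpha$ | $1$ | $3-\delta$ |
| rows $2,\dots,d$ | $\beta$ | $3$ | $3-\delta$ |

Write $\mathcal V(\alpha,\beta)$ for the limit (15). Suppose that (1) holds for all data. Then $\tilde J(\boldsymbol n+e_{1,1})/\tilde J(\boldsymbol n)$ is non-decreasing in each $n_{i,1}$ with $i\ge2$. Multiplying these ratios over successive values of $n_{1,1}$ and letting $t\to\infty$ gives
$$\mathcal V(0,1)+\mathcal V(1,2)\ \ge\ \mathcal V(0,2)+\mathcal V(1,1).\tag{17}$$

It remains to compute the four values. The function $\Lambda$ increases in every coordinate. So at a maximizer $u_j=\min_i(c_{i,j}-\xi_i)$ and $\xi_2=\dots=\xi_d$. By (16), $\max_i\xi_i=0$, since otherwise one could raise all $\xi_i$ and lower all $u_j$ by the same amount. If $\xi_1=0$, then $c_{1,j}\le c_{2,j}$ allows the other $\xi_i$ to be raised to zero. Hence in every case
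$$\xi_2=\dots=\xi_d=0,\qquad\xi_1=-\tau\le0,\qquad u_j=\min(c_{1,j}+\tau,\,c_{2,j}).$$
Values $\tau>2$ give no gain. Therefore $\mathcal V(\alpha,\beta)=\text{const}+D\alpha+\omega(\beta-\alpha)$, where
$$\omega(z)=\max_{0\le\tau\le2}\{D\min(\tau,z)+\psi(\tau)\},\qquad\psi(\tau)=-\lambda\tau+\gamma(\tau-2+\delta)^+.$$
Since $\lambda\le D$, the maximum may be taken over $\tau\ge z$. Since $\psi$ is convex, $\omega(z)=Dz+\max\{\psi(z),\psi(2)\}$. Thus
$$\omega(0)=0,\qquad\omega(1)=D-\lambda,\qquad\omega(2)=2(D-\lambda)+\gamma\delta.$$
Inequality (17) says that $2\omega(1)\ge\omega(0)+\omega(2)$, which is false because $\gamma\delta>0$. So (1) fails for some data set with $d$ samples, and we may relabel the two populations involved as 1 and 2. □

### A.4 Proof of Theorem 3

Remove one of the two observations of $x$, and let $\mathbb E'$ denote expectation given the remaining data. Put
$$p=\tilde p_1(\{x\}),\qquad Y=\sum_{i\ge2}(\theta+N_i)\,\tilde p_i(\{x\}),\qquad w=\tilde p_0(\{x\}).$$
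Restoring the observation tilts the posterior by $p$. The sum in the theorem therefore has the sign of
$$\frac{\mathbb E'[p^2Y]}{\mathbb E'[pY]}-\frac{\mathbb E'[p^2]}{\mathbb E'[p]}.\tag{18}$$

Condition on a seating of the remaining data, with $T_i$ tables in restaurant $i$, and set
$$a=\kappa+T_1>0,\qquad b=\sum_{i\ge2}(\kappa+T_i),\qquad Q=\theta_0+\sum_iT_i\ge\theta_0+k.$$
Species $x$ occupies one table, so (3) gives $w\sim\mathrm{Beta}(1-\sigma_0,\,Q-1+\sigma_0)$. Given also the root, $p$ and $Y$ are independent, and $Y$ has mean $\sigma bw$. Apply (8) once and twice. Up to non-random positive factors, the first two conditional moments of $p$ are
$$P_1=1+\frac{\sigma}{1-\sigma}\,aw,\qquad P_2=1+\frac{3\sigma}{2-\sigma}\,aw+\frac{\sigma^2}{(1-\sigma)(2-\sigma)}\,a(a+1)w^2.$$
The coefficient of $aw$ in $P_2-P_1$ is
$$\chi=\frac{\sigma(1-2\sigma)}{(1-\sigma)(2-\sigma)}<0.$$

Let $\epsilon=(N_1+d)/k$ be small. Uniformly over seatings, and with constants depending only on the four parameters,
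$$\frac{a+1}Q=O(\epsilon),\qquad\frac bQ=1+O(\epsilon),\qquad\mathbb E'[w^j\mid\text{seating}]=\frac{(1-\sigma_0)_j}{Q^j}\,(1+O(\epsilon))\quad(j\le3).$$
With $\rho=\mathbb E'[a/Q]>0$, it follows that
$$\mathbb E'[P_2-P_1]=\rho\,\{\chi(1-\sigma_0)+O(\epsilon)\},\qquad\mathbb E'[P_1]=1+O(\epsilon),$$
$$\mathbb E'[(P_2-P_1)bw]=\rho\,\{\chi(1-\sigma_0)(2-\sigma_0)+O(\epsilon)\},\qquad\mathbb E'[P_1bw]=1-\sigma_0+O(\epsilon).$$
Hence (18) is a positive multiple of $\chi+O(\epsilon)$. It is negative once $\epsilon\le1/K$ with $K$ large enough. □

### A.5 Proof of Theorem 4

We use auxiliary samples to give the root two symmetric posterior modes. The first two populations will respond to these modes in opposite ways.

*Step 1: two modes.* Fix $\delta\in(0,1/2)$ with $4\delta/(1-\delta)<\varepsilon$. A sample of $n_0$ copies of one species, of root mass $u$, has likelihood proportional to $g(u)=u\bar R_{n_0}(u)$, with $s=\kappa+1$ in Lemma 2. On the set
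$$E=\{w\in\Delta_3:\ w_2,w_3\le1-\delta\},$$
the product $g(w_2)g(w_3)$ is bounded uniformly in $n_0$. On the other hand,
$$\lim_{n_0\to\infty}g(u)\,g(1-u)=\{u(1-u)\}^{-\kappa},$$
which is unbounded in $u$ because $\kappa>0$. We can thus fix $n_0$ so that $g(w_2)g(w_3)$ exceeds its maximum over $E$ at some point of $\Delta_3$ with positive coordinates.

For all small $\alpha,\beta>0$, every maximizer over $\Delta_3$ of
$$\log g(w_2)+\log g(w_3)+\alpha\log w_1+\beta\log(w_2w_3)$$
then lies outside $E$. Its coordinates are positive and sum to one. The maximum is a convex function of $(\alpha,\beta)$, and every maximizer supplies the subgradient $(\log w_1,\log(w_2w_3))$. Choose $(\alpha,\beta)$ at which this convex function is differentiable. Then $w_1$, $w_2+w_3$ and $w_2w_3$ are the same at all maximizers. So there are exactly two, namely $(u,y,z)$ and $(u,z,y)$, with $u>0$, $y>1-\delta$ and $z<\delta$.

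*Step 2: the data.* Take $k=r+3$, $x=X_1^*$ and
$$\boldsymbol n_1=(0,n,0,1,\dots,1),\qquad\boldsymbol n_2=(0,0,n,1,\dots,1).$$
For each of species 2 and 3, add $M$ samples of $n_0$ copies of that species and $\lceil\beta M\rceil$ samples of one copy. Add also $\lceil\alpha M\rceil$ samples of one copy of species 1. By (4), the posterior of $w$ is proportional to
$$\{g(w_2)g(w_3)\}^M\,w_1^{\lceil\alpha M\rceil-1}(w_2w_3)^{\lceil\beta M\rceil}\ \times\ R_{\boldsymbol n_1}(w)R_{\boldsymbol n_2}(w)\prod_{j>3}w_j\;\mu_k(\mathrm dw).$$
The measure after the multiplication sign does not depend on $M$, and its support contains $\Delta_k^1$. The whole expression is symmetric in $w_2$ and $w_3$. As $M\to\infty$, the posterior therefore converges weakly to the law with mass $1/2$ at each of $(u,y,z,0,\dots,0)$ and $(u,z,y,0,\dots,0)$.

*Step 3: moments.* Put $N=n+r$, $s=\kappa+r+1$ and $Z_i=(\theta+N)\,\tilde p_i(\{x\})$. Let $T+1$ be the number of tables of species 2 in restaurant 1. By (8),
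$$\mathbb E[Z_1\mid w,\boldsymbol X]=\sigma w_1\,\mathbb E[s+T\mid w,\boldsymbol X],$$
$$\mathbb E[Z_1^2\mid w,\boldsymbol X]=\frac{\theta+N}{\theta+N+1}\,\sigma w_1\,\mathbb E\big[(s+T)\{1-\sigma+\sigma(s+T+1)w_1\}\mid w,\boldsymbol X\big].$$
Both are continuous on $\Delta_k$, so we may first let $M\to\infty$. Next let $n\to\infty$. By (9), at each mode the law of $T$ converges, with all its moments, to the negative binomial law proportional to $(s)_t\,w_2^t/t!$. For this law,
$$\mathbb E(s+T)=\frac s{1-w_2},\qquad\mathbb E(s+T)(s+T+1)=\frac{s(s+1)}{(1-w_2)^2}.$$
Write $\zeta_1=w_1/(1-w_2)\le1$. The limiting conditional mean of $Z_1$ is $\sigma s\zeta_1$, and its limiting conditional variance is $\sigma s\zeta_1(1-\sigma+\sigma\zeta_1)\le\sigma s$. The same holds for $Z_2$ with $\zeta_2=w_1/(1-w_3)$.

At the two modes, $(\zeta_1,\zeta_2)$ equals $(\zeta,\zeta')$ and $(\zeta',\zeta)$, where
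$$\zeta=\frac u{1-y},\qquad\zeta'=\frac u{1-z},\qquad\frac{\zeta'}\zeta<\frac\delta{1-\delta}<1.$$
These numbers do not depend on $r$. The variables $Z_1$ and $Z_2$ are conditionally independent given $w$, so
$$\lim_n\lim_M\ \mathrm{corr}(Z_1,Z_2\mid\boldsymbol X)\le-\Big\{1+\frac4{\sigma s(\zeta-\zeta')^2}\Big\}^{-1}$$
and
$$\lim_n\lim_M\ \frac{\mathbb E[Z_1Z_2\mid\boldsymbol X]}{\mathbb E[Z_1\mid\boldsymbol X]\,\mathbb E[Z_2\mid\boldsymbol X]}=\frac{4\zeta\zeta'}{(\zeta+\zeta')^2}<\frac{4\delta}{1-\delta}<\varepsilon.$$
The last quotient of expectations is the ratio of the two predictive probabilities in the theorem. Choosing $r$, then $n$, then $M$ sufficiently large proves both assertions. □
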